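# A likelihood-ratio proof of consistency for Gaussian variable selection by neutral-data comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of Spitzner's (2014) consistency theorem for variable selection with independent Gaussian components and fixed covariance and prior parameters. Each of the theorem's two criteria bounds the posterior odds of an error by a multiple of a likelihood ratio, and a likelihood ratio has mean one. No moment generating function or Borel–Cantelli argument is needed. Both conclusions follow, in probability and in mean, under the original hypotheses. The original proof also asserts them almost surely, but an example shows that this reading is false in general. Almost-sure consistency is proved under a summability condition, which the original ultra-high dimensional application satisfies.

KEY WORDS: Variable selection; posterior consistency; likelihood ratios; neutral-data comparisons.

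ABBREVIATED TITLE: A likelihood-ratio proof of consistency.

## 1 Introduction

In Bayesian variable selection, "consistency" is the property that the posterior probability of the true model tends to one. When the number of variables grows with the sample size, the prior must be severe enough to suppress a multitude of false signals, yet mild enough to retain every real one. Theorem 1 of Spitzner (2014) expresses this balance through two explicit criteria, for independent Gaussian components whose prior odds are calibrated on imaginary "neutral data."

The proof given there bounds the negative logarithm of the posterior probability by a sum of posterior odds. It computes the mean of that sum from the moment generating functions of central and noncentral Gaussian quadratic forms, and then invokes an extension of the Borel–Cantelli lemmas. This article keeps the first step and replaces the others. It shows that the criteria bound each term, at every value of the data, by a multiple of a likelihood ratio. For a non-signal, this is only a rewriting of the first criterion. For a signal, it is the second criterion together with the fact that a square is non-negative. Markov's inequality finishes the argument.

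The devices are classical. That the Bayes factor in favor of a false hypothesis has mean one is Turing's observation (see Good, 1985). Its pairing with Markov's inequality is basic to the theory of e-values; see, *e.g.*, Polson and Zantedeschi (2026). Bounding a convex exponent by a tangent and shifting the mean is a standard step in large-deviation arguments. Neutral-data comparisons and their first consistency results are due to Spitzner (2011), and calibrated prior probabilities are developed further in Spitzner (2019). I have seen only the abstracts of those two articles, so the comparison of proofs below is with the 2014 article. For regression, related consistency results appear in Shang and Clayton (2011), Narisetty and He (2014), and Rossell (2018). The last of these also works with expectations, which it bounds by integrating tail inequalities for Bayes factors.

Section 2 sets up the problem, states the theorem, and compares the two proofs. Section 3 gives the example that settles the mode of convergence, and Section 4 concludes. Complete proofs are in the appendix.

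## 2 Consistency of neutral-data comparisons

The setting is the "Gaussian case" of Spitzner (2014, Section 2.3). For components $i=1,\dots,p_n$ and $j=1,\dots,n$, the observations $Y_{ij}\sim G(\theta_i,\Sigma)$ are independent Gaussian vectors of dimension $\nu$. Under the prior, each component is independently either a "non-signal," $\theta_i=0$, or a "signal," $\theta_i\sim G(0,\tau^2\Delta)$. As in the original proof, the dimension $\nu$, the scale $\tau>0$, and the positive-definite matrices $\Sigma$ and $\Delta$ are held fixed.

The true model, $\mathcal M_n^*$, has non-signals in $A_n^*\subset\{1,\dots,p_n\}$ and means $\theta_i^*$, which may depend on $n$, in the complement $A_n^{*c}$. Probability and expectation under this model are written $\Pr$ and $E$. The sufficient statistics then satisfy

$$
Z_i=n^{1/2}\Sigma^{-1/2}\bar Y_i\sim G(\mu_i,I),
$$

where $\bar Y_i=n^{-1}\sum_jY_{ij}$, and where $\mu_i=0$ for $i\in A_n^*$ and $\mu_i=n^{1/2}\Sigma^{-1/2}\theta_i^*$ otherwise.

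### 2.1 Bayes factors and posterior odds

Set $D=\tau^2\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ and $\kappa=|D|^{1/2}$, and define the symmetric positive-definite matrix

$$
W=\{I+(nD)^{-1}\}^{-1}=nD(I+nD)^{-1}=I-(I+nD)^{-1}.
$$

Let $f$ and $g$ be the densities of $G(0,I)$ and $G(0,I+nD)$. These are the prior predictive densities of $Z_i$ for a non-signal and a signal, so the Bayes factor in favor of a signal is

$$
\frac{g(z)}{f(z)}=\kappa^{-1}n^{-\nu/2}|W|^{1/2}\exp\{\tfrac12z^TWz\}.\tag{1}
$$

Neutral data are non-random vectors $\tilde Z_i$, which may depend on $n$. The prior odds of component $i$ are chosen so that its posterior odds would be one at $Z_i=\tilde Z_i$; this is the setting $\tilde\rho_{st}=1$ of the original theorem. Write $t_i=\tilde Z_i^TW\tilde Z_i$. By (1), the posterior odds *against the truth* in component $i$ are

$$
R_i=\begin{cases}\exp\{\tfrac12(Z_i^TWZ_i-t_i)\},& i\in A_n^*,\\[2pt]
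\exp\{\tfrac12(t_i-Z_i^TWZ_i)\},& i\notin A_n^*,\end{cases}
$$

and the posterior probability of the true model is

$$
\Pi_n=P[\mathcal M_n^*\mid Y]=\prod_{i=1}^{p_n}\frac1{1+R_i}.\tag{2}
$$

### 2.2 The consistency theorem

Criteria (i) and (ii) below are those of Spitzner (2014, Theorem 1), and statements (a) and (b) are its two conclusions.

**Theorem 1.** *In the setting above, suppose that for some real sequence $C_n$ and all sufficiently large $n$,*

*(i) $\;t_i\ge\nu\log n-\log|W|+2\log|A_n^*|+C_n\;$ for every $i\in A_n^*$;*

*(ii) $\;t_i\le\mu_i^TW(I+W)^{-1}\mu_i-2\log|A_n^{*c}|-C_n\;$ for every $i\notin A_n^*$.*

*Then, for those $n$,*

$$
E[-\log\Pi_n]\le(1+\kappa)\,e^{-C_n/2}.\tag{3}
$$

*Consequently:*

*(a) If $C_n\to\infty$, then $\Pi_n\to1$ in probability and in mean.*

*(b) If $C_n$ converges, or is merely bounded below, then $\Pi_n$ stays away from zero in probability and in mean. That is,*

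$$
\lim_{\delta\downarrow0}\,\limsup_n\,\Pr[\Pi_n\le\delta]=0\qquad\text{and}\qquad\liminf_nE[\Pi_n]>0.
$$

*(c) If $\sum_ne^{-C_n/2}<\infty$, then $\Pi_n\to1$ almost surely, whatever the joint distribution of the data across different $n$.*

The original statement names no mode of convergence, but its proof speaks of almost-sure convergence. Section 3 shows that the almost-sure versions of (a) and (b) are false without a further hypothesis, such as that in (c).

Statement (c) covers Spitzner's application to the ultra-high dimensional regime of Fan and Lv (2008). There, $\log p_n=O(n^a)$, every signal has $\theta_i^{*T}\Sigma^{-1}\theta_i^*\ge cn^{-b}$ for constants $b,c>0$, and $t_i=n^d$ with $0<a<d<1-b$. Since $W\to I$, both criteria eventually hold with $C_n=n^{(d-a)/2}$, for which the series in (c) converges.

### 2.3 Comparison with the original proof

The proof rests on two inequalities that hold for all data:

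$$
R_i\le\frac{\kappa\,e^{-C_n/2}}{|A_n^*|}\cdot\frac{g(Z_i)}{f(Z_i)}\qquad\text{for }i\in A_n^*,\tag{4}
$$

$$
R_i\le\frac{e^{-C_n/2}}{|A_n^{*c}|}\cdot\frac{f(Z_i-m_i)}{f(Z_i-\mu_i)}\qquad\text{for }i\notin A_n^*,\tag{5}
$$

where $m_i=(I+W)^{-1}\mu_i$. In each case, the last factor is a probability density divided by the true density of $Z_i$.

This simplifies the original argument in three ways. First, the distribution theory of quadratic forms is removed: the only integral used is that of a probability density. Second, the Borel–Cantelli extension is removed, and all conclusions are read from the single bound (3). Third, independence of the terms $R_i$ is never used. Theorem 1 therefore holds for the quantity (2) even if the $Z_i\sim G(\mu_i,I)$ are in fact dependent across components.

The only cost is a constant. Exact integration would improve the signals' contribution to (3) by the factor $|I+W|^{-1/2}$, which lies between $2^{-\nu/2}$ and $1$ and has no part in the criteria.

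## 3 Illustration: The mode of convergence

The original proof infers almost-sure convergence of $\sum_iR_i$ from convergence of its expectation. Such an inference is valid for the partial sums of one non-negative series. Here, however, every $R_i$ changes with $n$, and errors that are rare at each sample size may still occur infinitely often. The following example shows that they can. It is not used in proving Theorem 1.

**Proposition 1.** *Let $\nu=1$ and $\Sigma=\Delta=\tau=1$. Let $(Y_{ij}:i,j\ge1)$ be one infinite array of independent observations, with a single signal, $\theta_1^*=4$. For $n\ge3$, take $p_n=2^n+1$, and give every component the same neutral data, with*

$$
t_i=\log(n+1)+2n\log2+\log\log n.
$$

*Then criteria (i) and (ii) hold with $C_n=\log\log n\to\infty$, and also with $C_n=0$. Nevertheless, $\liminf_n\Pi_n=0$ almost surely.*

The example has $\log p_n$ of order $n$. This is allowed by the original theorem, which places no limit on $p_n$, although it lies outside the application described in Section 2.2.

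## 4 Conclusions

For Gaussian components with fixed covariance and prior parameters, Spitzner's criteria make the posterior odds of each error small relative to a likelihood ratio. This one observation gives both conclusions of his theorem, in probability and in mean, together with a finite-sample bound. Almost-sure consistency can fail under the criteria alone, and holds when $e^{-C_n/2}$ is summable.

Like the original theorem, these results concern priors under which the components are independent. They make no claim about the adaptive multiplicity rule that the theorem is used to motivate in Spitzner (2014).

## A Appendix

*Proof.* (THEOREM 1) For $i\in A_n^*$, criterion (i) says that

$$
e^{-t_i/2}\le n^{-\nu/2}|W|^{1/2}e^{-C_n/2}/|A_n^*|.
$$

Multiplying by $\exp\{\frac12Z_i^TWZ_i\}$ and using (1) gives (4).

For $i\notin A_n^*$, drop the subscript and note that $\mu-m=Wm$. For every $z$,

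$$
\mu^TWm+\|z-m\|^2-\|z-\mu\|^2=(2z-m)^TWm\le z^TWz.
$$

The equality holds because the difference of squares is $(2z-m-\mu)^TWm$, and the inequality is $(z-m)^TW(z-m)\ge0$. Hence

$$
\exp\{\tfrac12(\mu^TWm-z^TWz)\}\le f(z-m)/f(z-\mu).
$$

Since $\mu^TWm$ is the first term on the right of criterion (ii), this gives (5).

The likelihood ratios in (4) and (5) have mean one. By (2) and $\log(1+x)\le x$,

$$
E[-\log\Pi_n]\le\sum_iE[R_i]\le\kappa e^{-C_n/2}+e^{-C_n/2},
$$

which is (3). Call this bound $\varepsilon_n$. The inequalities of Markov and Jensen give, for $0<\delta<1$,

$$
\Pr[\Pi_n\le\delta]\le\frac{\varepsilon_n}{\log(1/\delta)}\qquad\text{and}\qquad E[\Pi_n]\ge e^{-\varepsilon_n}.
$$

Since $\Pi_n\le1$, these prove (a), where $\varepsilon_n\to0$, and (b), where $\varepsilon_n$ is bounded. In (c), the non-negative series $\sum(-\log\Pi_n)$, taken over large $n$, has finite mean, so its terms tend to zero almost surely. ∎

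*Proof.* (PROPOSITION 1) Here $W=n/(n+1)$, $|A_n^*|=2^n$, and $|A_n^{*c}|=1$. With $C_n=\log\log n$, criterion (i) holds with equality. Put

$$
s_n=t_i+\log\log n=\log(n+1)+2n\log2+2\log\log n.
$$

Then $1\le s_n\le5n\le16n^2/(2n+1)=\mu_1^2W/(1+W)$, which verifies criterion (ii). Because $\log\log n>0$, both criteria also hold with $C_n=0$.

Let $x_n=(s_n/W)^{1/2}$, so that $1\le x_n^2\le s_n+5\le10n$. For $Z\sim G(0,1)$ and $x\ge1$, integrating the density over $[x,x+1/x]$ gives

$$
\Pr[Z\ge x]\ge(2\pi)^{-1/2}x^{-1}e^{-(x^2+3)/2}.
$$

Therefore, for absolute constants $c_1,c_2>0$,

$$
\Pr[Z\ge x_n]\ge c_1n^{-1/2}e^{-s_n/2}\ge\frac{c_2}{2^n\,n\log n}.
$$

At each sample size $n\ge4$, exactly $2^{n-1}$ non-signals enter the problem for the first time. For each such component $i$, let $F_i$ be the event that $Z_i\ge x_n$ at that sample size. The events $F_i$ depend on different rows of the array, so they are independent, and

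$$
\sum_i\Pr[F_i]\ge\sum_{n\ge4}\frac{c_2}{2n\log n}=\infty.
$$

By the second Borel–Cantelli lemma, almost surely infinitely many $F_i$ occur. Only finitely many belong to each $n$, so they occur at infinitely many sample sizes. At each of these, some non-signal has $WZ_i^2-t_i\ge\log\log n$. Thus $R_i\ge(\log n)^{1/2}$, and (2) gives $\Pi_n\le(\log n)^{-1/2}$. ∎
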